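# Report: Metrical Task Systems with Predictors That Are Correct with Probability p

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Introduction

In a metrical task system, a player moves through a metric space and serves tasks whose costs depend on its position. Ski rental, caching and the server problem are special cases. Without advice, the best competitive ratio grows with the number of states.

Huang [1] studied ski rental with a predictor that is correct with probability $p$, and obtained the ratio $1+\Theta(\sqrt{1-p})$ as $p\to1$. That report also raised two issues about using many predictions: whether accuracy $1/2$ is the right cutoff, and what to do when the predictions are not independent.

We address both issues for all finite metrical task systems at once. Our predictor names the optimal state at every step, except that each step is corrupted with probability $1-p$. The corrupted predictions are chosen by an adversary who knows all the corrupted steps. In this model, a ratio independent of the space and the horizon can be guaranteed **exactly when $p>1/2$ and the corruptions are at least 4-wise independent**.

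### 1.1 Online Algorithms

A *metrical task system* (MTS) consists of a finite metric space $(M,d)$ and an initial state $o_0$. At each step $t=1,\dots,T$, a task $c_t:M\to[0,\infty]$ is revealed. The algorithm then picks a state $y_t$ and pays $d(y_{t-1},y_t)+c_t(y_t)$.

A sequence of states is a *trajectory*. The least cost of a trajectory from $o_0$ is $\mathrm{OPT}$, which we assume is finite. A randomized algorithm has competitive ratio $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$ on every input. We allow no additive constant.

### 1.2 Predictors

Fix the tasks and an optimal trajectory $o_1,\dots,o_T$, and write $\epsilon=1-p$. A *predictor* is a joint distribution of a set $F\subseteq\{1,\dots,T\}$ of *corrupted* steps and of states $\hat o_1,\dots,\hat o_T$, such that:

- $\hat o_t=o_t$ for every $t\notin F$;
- the events $t\in F$ have probability $\epsilon$ and are $k$-wise independent, where $k=\infty$ means fully independent.

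The algorithm sees $\hat o_t$ together with $c_t$, and never sees $F$. A corrupted prediction may be correct or arbitrarily wrong. It may depend on all the tasks and on all of $F$, but not on the algorithm's coins.

Let $CR_k(p,T)$ be the best ratio that can be guaranteed on every MTS, against every such predictor, by an algorithm that knows $p$, $k$ and $T$. Put $CR_k(p)=\sup_T CR_k(p,T)$. The ratio is nondecreasing in $T$, because we can append zero tasks. It is nondecreasing in $\epsilon$, because we can corrupt further steps independently and leave their predictions unchanged.

### 1.3 Main Result

**Theorem.** Let $0<p<1$ and $k\in\{2,3,\dots,\infty\}$.

1. $CR_k(p)$ is finite if and only if $p>1/2$ and $k\ge4$. In that case it is $O((2p-1)^{-7})$.
2. As $\epsilon\to0$,
$$CR_\infty(p)=1+\Theta(\sqrt\epsilon),\qquad CR_k(p)=1+\Theta\!\left(\frac1{\log(1/\epsilon)}\right)\ \text{ for fixed } 4\le k<\infty.$$
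3. For fixed $p\le1/2$, as $T\to\infty$,
$$CR_\infty(p,T)=\Theta\big((\log^*T)^2\big),\qquad CR_k(p,T)=\Theta\big((\log\log T)^2\big)\ \text{ for fixed } 4\le k<\infty.$$
4. For $k\in\{2,3\}$ and fixed $p$, $CR_k(p,T)$ is $\Omega(\log T)$ and $O(\log^3T)$.

Here $\log^*$ is the iterated logarithm. Part 2 extends the square-root law of ski rental to every MTS, and shows that no fixed order of independence preserves it.

The upper bounds also cover several predictors of $o$ that are arbitrarily correlated with one another. It suffices that their average accuracy is at least $p$ at each step, and that the vectors of corruption indicators are $k$-wise independent across steps. The algorithm simply consults a uniformly random predictor at each step.

The lower bounds use metric spaces that depend on $T$ or $\epsilon$. Those in part 3, and hence the necessity of $p>1/2$, use the adversary's knowledge of future corruptions. They make no claim about predictors that stay correct with probability $p$ conditionally on all earlier predictions. We do not close the gap in part 4.

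## 2 Previous Approaches

### 2.1 One Prediction

Huang [1] and Anand, Ge and Panigrahi [2] obtain the ratio $1+\Theta(\sqrt\epsilon)$ for ski rental from a single prediction with error probability $\epsilon$.

*Status:* Their lower-bound argument is reused in Section 3.5. Dependence between steps does not arise with a single prediction.

### 2.2 Independently Corrupted Predictions

Gupta, Panigrahi, Subercaseaux and Sun [3] study caching and covering problems with predictions that are correct with a given probability. Emek et al. [4] and Dallot et al. [5] study related models, including MTS on the uniform metric.

*Status:* These results assume independent corruptions. We know of no published bound in such a model for general metrics or for limited independence.

### 2.3 Predictions for General Task Systems

Antoniadis et al. [6] bound the cost in terms of $\sum_t d(\hat o_t,o_t)$. One corrupted step can make this sum arbitrarily large.

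Christianson, Shen and Wierman [7] combine two trajectories so as to pay at most $1+\delta$ times the first and $2^{O(1/\delta)}$ times the second. They also show that the exponential is necessary. In our setting, no second trajectory with a bounded ratio is available in advance.

We use the following theorem of Bubeck, Coester and Rabani [8], in the form given by Antoniadis et al. [9].

**List theorem.** Suppose that each task comes with a list of at most $n$ states. Let $\mathrm{DYN}$ be the least cost of a trajectory that always uses a listed state. For any $\xi>0$ fixed in advance, some randomized online algorithm has expected cost $O(n^2)(\mathrm{DYN}+\xi)$.

The term $\xi$ can be removed. Stay at $o_0$ until the first task with $c_t(o_0)>0$, and then start with $\xi=\min_y\{d(o_0,y)+c_t(y)\}\le\mathrm{OPT}$.

*Status:* Section 3.4 uses this theorem. The lists it needs grow with $T$, so the bounded ratios require a different algorithm.

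## 3 Concrete Findings

### 3.1 Notation

$$\begin{aligned}
a_t&=d(o_{t-1},o_t)+c_t(o_t)&&\text{optimal cost at step }t\\
A_\ell(t)&=a_{t-\ell+1}+\dots+a_t&&\text{optimal cost in the window of length }\ell\text{ ending at }t\\
\Delta_t(y)&=d(y,o_t)+c_t(y)&&\text{offset of the state }y\text{ at step }t\\
e_n(z)&=\textstyle\sum_{i=0}^n z^i/i!&&\text{truncated exponential}
\end{aligned}$$

A step is *sound* if it is not corrupted. We extend the input by sound steps with zero tasks, with $o_t=o_0$ for $t\le0$ and $o_t=o_T$ for $t>T$. When bounding the probability of many corruptions, we may pretend that these extra steps are corrupted independently with probability $\epsilon$.

A prediction with infinite task cost must be corrupted. Our algorithms replace it by any state of finite task cost.

We repeatedly use $\sum_tA_\ell(t)\le\ell\cdot\mathrm{OPT}$, and the following bound for any trajectory $y$:
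$$d(y_{t-1},y_t)+c_t(y_t)\le\Delta_{t-1}(y_{t-1})+a_t+\Delta_t(y_t).\tag1$$

### 3.2 Lemmas

**Lemma 3.2.1 (decoding).** Let $1\le h\le\ell$. From the tasks and predictions in the window of length $\ell$ ending at $t$, one can compute a nonempty list of at most $\ell/h$ states with the following property. If the window has at least $h$ sound steps, then some listed state has offset at most $2A_\ell(t)$.

*Proof.* Consider trajectories on the window whose first state may be chosen freely. While at least $h$ steps are unmarked, choose a cheapest trajectory among those that agree with the predictions at some $h$ unmarked steps. Mark those $h$ steps and list the trajectory's last state.

If there are $h$ sound steps, one of them is eventually marked. In the first round where this happens, $o$ was eligible, so the chosen trajectory costs at most $A_\ell(t)$. It also meets $o$ at the marked sound step. Following both trajectories from there to time $t$ gives the bound. ∎

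For odd $\ell$ and $h=(\ell+1)/2$, the list has one state. As $t$ varies, these states form an online trajectory of finite cost, the *majority decoder* of length $\ell$.

Next we define a rule for switching between two online trajectories $X$ and $G$ that start at $o_0$. Let their step costs $x_t$ and $g_t$ be finite, let $D_t=d(X_t,G_t)$, and let $K\ge1$. Set $q_0=0$ and
$$r_t=\max\Big\{0,\ q_{t-1}-\frac{3Kg_t}{D_{t-1}}\Big\},\qquad q_t=\min\Big\{1,\ r_t+\frac{x_t}{K(D_{t-1}+g_t)}\Big\}.$$
A fraction with denominator zero is read as $+\infty$. Draw $U$ uniformly from $[0,1)$ once. The trajectory $Y=\mathrm{Switch}_K(X,G)$ is at $G_t$ if $U<q_t$, and at $X_t$ otherwise.

**Lemma 3.2.2 (switching).** Put $\Phi_t=(1+1/K)q_tD_t$. For $s<t$, put $n=t-s$ and $\Gamma=D_s+g_{s+1}+\dots+g_t$. Then:

(a) $\mathbb E[\text{cost of }Y\text{ at step }t]+\Phi_t-\Phi_{t-1}\le(1+4/K)\,x_t$;

(b) $\mathbb E[\text{cost of }Y\text{ on }(s,t]]\le12e^{2K}\,\Gamma$;

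(c) $\mathbb E\,\Delta_t(Y_t)\le\Delta_t(G_t)+4n^2e_n(K)\,\Gamma$.

*Proof.* In one step, write $q,r,q'$ for $q_{t-1},r_t,q_t$. Write $D=D_{t-1}$ and $\tilde D=D+g$. The expected cost is at most $D|q'-q|+(1-q')x+q'g$. This is at most the sum of the charges of two moves:

- Move I takes $(q,D)$ to $(r,\tilde D)$ and is charged $D(q-r)+rg$.
- Move II takes $(r,\tilde D)$ to $(q',\tilde D+x)$ and is charged $\tilde D(q'-r)+(1-q')x$.

The second coordinate then drops to $D_t$, which increases none of the potentials below. By definition, $D(q-r)\le3Kg$, with equality if $r>0$. Likewise $\tilde D(q'-r)\le x/K$, with equality if $q'<1$.

*(a)* In Move I, the charge plus the change in $\Phi$ is
$$-D(q-r)/K+(2+1/K)rg\le0.$$
In Move II it is
$$(2+1/K)\tilde D(q'-r)+(1+q'/K)x\le(1+4/K)x.$$

*(b)* Use the potential $\Psi=2D(e^{K(1-q)}-1)$, which starts at no more than $2e^KD_s$. In Move I, the charge plus the change in $\Psi$ is at most
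$$(3K+1)g+2e^Kg+6K^2e^Kg\le12e^{2K}g.$$
In Move II with $q'=1$, the charge is $\tilde D(1-r)\le\Psi$, and $\Psi$ drops to zero. If $q'<1$, put $\lambda=K(q'-r)$, so that $x=\lambda\tilde D$. The charge is at most $2\lambda\tilde D$. Since $1+\lambda\le e^\lambda$, the change in $\Psi$ is
$$2\tilde D\big[(1+\lambda)(e^{K(1-q')}-1)-(e^{K(1-q')+\lambda}-1)\big]\le-2\lambda\tilde D.$$
Summing over the steps proves (b).

*(c)* Let $f_i(v)=v\,e_i(Kv)$. Use the potential $Df_i(1-q)$, where $i$ counts the executions of Move II still to come. After the first Move I, it is at most $(D_s+g_{s+1})e_n(K)$.

Move II never increases this potential. This is clear if $q'=1$. Otherwise it follows from convexity of $e_i$, which gives, for $z=K(1-q')$,
$$e_i(z+\lambda)\ge e_i(z)+\lambda e_{i-1}(z)\ge(1+\lambda)e_{i-1}(z).$$

Every later Move I has $i\le n-1$. On $[0,1]$ we then have $f_i\le e_n(K)$ and $f_i'\le n\,e_{n-1}(K)$. Since $Ke_{n-1}(K)\le n\,e_n(K)$, the move adds at most
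$$g\,e_n(K)+3Kg\cdot n\,e_{n-1}(K)\le4n^2e_n(K)\,g.$$

After the last Move II, therefore, $(1-q_t)(D_{t-1}+g_t+x_t)\le4n^2e_n(K)\Gamma$. The claim follows because $\Delta_t(X_t)\le\Delta_t(G_t)+D_{t-1}+g_t+x_t$. ∎

Our main algorithm applies this rule at many time scales. Choose odd lengths $1=\ell_0<\ell_1<\dots<\ell_J$ with $\ell_J>2T$, and parameters $K_1,\dots,K_J\ge1$. Let $G^j$ be the majority decoder of length $\ell_j$. Using independent coins, define
$$Y^0=G^0=\hat o,\qquad Y^j=\mathrm{Switch}_{K_j}(Y^{j-1},G^j).$$
The *cascade* follows $Y^J$.

To analyze it, let $S_t$ be the walk that rises by 1 at sound steps and falls by 1 at corrupted steps. Call $t\ge0$ a *record* if $S_t\ge S_u$ for all $u<t$. Time 0 is a record. Every odd window ending at a record has a sound majority.

Consecutive records $s<s'$ either satisfy $s'=s+1$ or bound an *excursion* $I=[s,s']$. In the latter case $s'-s=2m$, and exactly $m$ steps of $(s,s']$ are corrupted.

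The *level* of $I$ is the least $j$ such that every window of length $\ell_j$ ending in $I$ has a sound majority. The level exists because $\ell_J>2T$. It is at least 1 because step $s+1$ is corrupted. For an excursion with parameters $m$ and $j$, put
$$B_I=\sum_{t\in I}A_{\ell_j}(t),\qquad R_I=j+\min\{e^{2K_j},\ m^3e_{2m-1}(K_j)\}.$$

**Lemma 3.2.3 (cascade).** Let $\beta=\prod_{j}(1+4/K_j)$. For every fixed $F$ and fixed predictions,
$$\mathbb E[\text{cost of }Y^J]\le\beta\Big(\mathrm{OPT}+O(1)\sum_IR_IB_I\Big).$$

*Proof.* Run the cascade until the first record at or after $T$. Let $\Phi^i$ be the expected potential of the $i$-th switch, and let $\beta_i=\prod_{i'>i}(1+4/K_{i'})$. Multiply Lemma 3.2.2(a) for switch $i$ by $\beta_i$ and sum over $i>j$. On any interval $(s,s']$, this gives
$$\mathbb E[\text{cost of }Y^J]+\sum_{i>j}\beta_i(\Phi^i_{s'}-\Phi^i_s)\le\beta\,\mathbb E[\text{cost of }Y^j].\tag2$$

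*Case 1: $s$ and $s'=s+1$ are records.* Both steps are sound, so $Y^0$ pays $a_{s'}$. Apply (2) with $j=0$.

*Case 2: $[s,s']$ is an excursion $I$ of level $j$.* By Lemma 3.2.1, $G^j$ has offset at most $2A_{\ell_j}(t)$ throughout $I$. By (1), it pays at most $5B_I$ on $(s,s']$.

For $i\le j$, the state of $Y^i$ is always one of the states of $G^0,\dots,G^j$. At the records $s$ and $s'$, all these states have offset at most $2B_I$, so they are within $4B_I$ of one another. Hence $\Gamma\le9B_I$ for switch $j$, and $\Phi^i_{s'}\le8B_I$ for all $i\le j$.

By Lemma 3.2.2(b), $Y^j$ pays $O(e^{2K_j}B_I)$ in expectation. Alternatively, apply Lemma 3.2.2(c) at the $2m-1$ interior times and sum (1). This gives the bound $O(m^3e_{2m-1}(K_j)B_I)$.

Now apply (2). The potentials with $i\le j$ add at most $8j\beta B_I$. So the cost of $Y^J$ plus the change in $\sum_i\beta_i\Phi^i$ is $O(\beta R_IB_I)$.

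The total potential starts at zero and is nonnegative, so summing over both cases proves the lemma. ∎

**Lemma 3.2.4 (long excursions are rare).** Let $k\ge4$ and $\gamma=1/2-\epsilon>0$. A given time $t$ lies in an excursion of level $j$ with probability $O(\epsilon\gamma^{-7}\ell_{j-1}^{-2})$.

*Proof.* Put $\ell=\ell_{j-1}$. On this event, some interval of length $n\ge\ell$ inside $[t-2n,t+2n]$ is at least half corrupted. If $s'-s\ge\ell$, take $(s,s']$. Otherwise take a window of length $\ell$ that ends in the excursion and lacks a sound majority.

Consider $n\in[L,2L)$, where $L=2^i\ell$. Cover $[t-4L,t+4L]$ by $O(1/\gamma)$ consecutive blocks of length $b=\max\{1,\lfloor\gamma L/8\rfloor\}\ge\gamma L/16$. Suppose that each block has at most $(\epsilon+\gamma/2)b$ corruptions. Then the interval has at most $(\epsilon+\gamma/2)n+2(b-1)<n/2$ corruptions, a contradiction.

The number of corruptions in a block has fourth central moment at most $b\epsilon+3b^2\epsilon^2\le4\epsilon b^2$. So it exceeds $(\epsilon+\gamma/2)b$ with probability at most $64\epsilon\gamma^{-4}b^{-2}$. Sum over the blocks and over $i\ge0$. ∎

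**Lemma 3.2.5 (bursts).** For finite $k$, there is a $k$-wise independent corruption law under which steps $1,\dots,n$ are all corrupted with probability at least $(\epsilon/k)^kn^{-k^2}$. For $\epsilon=1/2$, the law is invariant under complementation.

*Proof.* Draw $\alpha_0,\dots,\alpha_{k-1}$ independently and uniformly from $[0,1)$. Corrupt step $t$ if $\sum_i\alpha_it^i\bmod1$ lies in $[0,\epsilon)$. Any $k$ of these sums are independent and uniform, because a nonsingular integer Vandermonde matrix preserves the uniform measure on the torus.

The burst occurs if every $\alpha_i<\epsilon/(kn^k)$. For $\epsilon=1/2$, adding $1/2$ to $\alpha_0$ complements the set. ∎

### 3.3 Algorithms for Accuracy Above One Half

We take the expectation over $F$ in Lemma 3.2.3. Each time lies in at most two excursions.

**Case 1: $k\ge4$.** Let $Z\ge12$ and $z_j=Z(3/2)^{j-1}$. For $j\ge1$, let $\ell_j$ be the least odd integer that is at least $e^{z_j}$, and let $K_j=z_j/12$. Then $\beta\le e^{144/Z}$, and $R_I\le2e^{z_j/6}$ at level $j$. By Lemma 3.2.4,
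$$\mathbb E\sum_IR_IB_I\le O(\epsilon\gamma^{-7})\,\mathrm{OPT}\sum_{j\ge1}e^{z_j/6}\,\ell_j\,\ell_{j-1}^{-2}.$$
The first term of the sum is $O(e^{7Z/6})$. Each later term is $O(e^{-z_j/6})$, because $2z_{j-1}=4z_j/3$. Therefore
$$CR_k(p)\le e^{144/Z}\big(1+O(\epsilon\gamma^{-7}e^{7Z/6})\big).$$
Taking $Z=12$ gives $O((2p-1)^{-7})$. For small $\epsilon$, taking $Z=\frac12\ln(1/\epsilon)$ gives $1+O(1/\log(1/\epsilon))$.

**Case 2: $k=\infty$ and $\epsilon\le1/49$.** Let $K=1/(7\sqrt\epsilon)$, $K_j=Kj^2$ and $\ell_j=2^{j+1}-1$. Then $\beta=1+O(\sqrt\epsilon)$.

For an excursion with parameters $m$ and $j$, put $\mu=\max\{m,2^{j-1}\}$. If $t$ lies in the excursion, then $[t-4\mu,t+4\mu]$ contains at least $\mu$ corruptions. They come either from the excursion itself or from a window of length $\ell_{j-1}$ without a sound majority. This event has probability at most $\binom{9\mu}{\mu}\epsilon^\mu\le(9e\epsilon)^\mu$.

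We have $\ell_j\le4\mu$, $j\le1+\log_2\mu$, and $e_{2m-1}(Kj^2)\le K^{2\mu-1}e^{j^2}$. Since $9e\epsilon K^2<1/2$,
$$\mathbb E\sum_IR_IB_I\le\frac{O(\mathrm{OPT})}{K}\sum_{\mu\ge1}\mu^4e^{(1+\log_2\mu)^2}2^{-\mu}=O(\sqrt\epsilon)\,\mathrm{OPT}.$$
Hence $CR_\infty(p)\le1+O(\sqrt\epsilon)$.

### 3.4 Algorithms for Every Accuracy

Fix $p>0$. Constants in this subsection may depend on $p$.

Choose lengths $\ell_1<\dots<\ell_J$, stopping once $\ell_J\ge2T$. At every step, apply Lemma 3.2.1 with each length $\ell_j$ and $h=\lceil p\ell_j/2\rceil$. This produces at most $2J/p$ states, to which we apply the list theorem.

Let $\pi_j$ bound the probability that a window of length $\ell_j$ has fewer than $p\ell_j/2$ sound steps. This never happens for $j=J$. At each step, take the state promised by the shortest window with enough sound steps. By (1),
$$\mathbb E[\mathrm{DYN}]\le\Big(1+4\ell_1+4\sum_{j=2}^{J}\ell_j\pi_{j-1}\Big)\mathrm{OPT}.$$

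**Case 1: $k=\infty$.** Chernoff's bound gives $\pi_j=e^{-p\ell_j/8}$. Take $\ell_1$ to be a large constant and $\ell_{j+1}=\lceil e^{p\ell_j/16}\rceil$. The sum is bounded and $J=O(\log^*T)$. The ratio is $O((\log^*T)^2)$.

**Case 2: $k\ge4$.** Fourth moments give $\pi_j=O(\ell_j^{-2})$. Take $\ell_1=2$ and $\ell_{j+1}=\lceil\ell_j^{3/2}\rceil$. The sum is bounded and $J=O(\log\log T)$. The ratio is $O((\log\log T)^2)$.

**Case 3: $k\ge2$.** Chebyshev's inequality gives $\pi_j=O(1/\ell_j)$. Take $\ell_j=2^j$. Both the sum and $J$ are $O(\log T)$. The ratio is $O(\log^3T)$.

### 3.5 Lower Bounds from a Single Burst

A *request* is a task that costs 0 on a set of *allowed* states and $\infty$ elsewhere. We identify it with that set.

**Case 1: $CR_\infty(p)\ge1+\sqrt\epsilon/3$ for $\epsilon\le1/4$.** This is the ski rental argument of [1]. Take two states, $o_0$ and "buy", at distance 1. The first task costs $\sqrt\epsilon$ at $o_0$ and 0 at "buy". Let $\theta$ be the probability that the algorithm buys immediately when told to.

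If the second task forces buying and the predictions are correct, the ratio is at least $1+(1-\theta)\sqrt\epsilon$. If the second task is zero and a corrupted prediction says "buy", the ratio is at least
$$1+\epsilon\theta(\epsilon^{-1/2}-1)\ge1+\theta\sqrt\epsilon/2.$$
One of these two bounds is at least $1+\sqrt\epsilon/3$.

**Case 2: $CR_k(p)\ge1+\Omega(1/\log(1/\epsilon))$ for fixed finite $k$.** Start at 0 on the real line, and issue the requests $\{-1,2^{t-1}\}$ for $t=1,\dots,n$. Suppose that an algorithm has ratio $1+\delta$, where $\delta=1/(2n)$. Let $q_t$ be its probability of being at $-1$ after step $t$ when all predictions name the positive point.

The input may end after step $t$ with the request $\{2^{t-1}\}$. Then these predictions are correct and $\mathrm{OPT}=2^{t-1}$. The algorithm's excess cost is twice its leftward travel, which gives an expected excess of at least $2^{t-1}(q_t-q_{t-1})$. Hence $q_t-q_{t-1}\le\delta$, and so $q_n\le1/2$.

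Now end the input after step $n$ with the request $\{-1\}$, so that $\mathrm{OPT}=1$. Corrupt steps as in Lemma 3.2.5, and let corrupted predictions name the positive point. Then
$$1+\delta\ge(\epsilon/k)^kn^{-k^2}\,2^{n-2}.$$
This is false for $n=\lceil c_k\ln(1/\epsilon)\rceil$ when $c_k$ is large enough and $\epsilon\le1/2$.

**Case 3: $CR_3(p,T)=\Omega(\log T)$ for fixed $p$.** By monotonicity, assume $\epsilon\le1/2$. We draw a vector $(b_t)$ and then corrupt the steps independently with probabilities $\epsilon+b_t$. The result is 3-wise independent with marginals $\epsilon$, provided that every product of one, two or three distinct coordinates of $b$ has mean zero. We mix two laws for $b$.

*First law.* Let $\rho=(1-\epsilon)/\epsilon$. Let $\zeta$ take the values $1-\epsilon$, $\epsilon/2$ and $-\epsilon$ with probabilities proportional to
$$1,\qquad\tfrac83(\rho^3-\rho),\qquad\rho+\tfrac43(\rho^3-\rho).$$
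Then $\mathbb E\zeta=\mathbb E\zeta^3=0$. Take an independent integer $H$ with $\Pr(H\ge t)=1/t$, and set $b_t=\zeta\,\mathbf 1[t\le H]$. The first and third moments vanish, and $\mathbb E\,b_tb_u=\mathbb E\zeta^2/\max(t,u)$.

*Second law.* Take standard Gaussians $V_t$ with correlations $-\sin\frac1{4\max(t,u)}$ for $t\ne u$. These exist: since $\sum_uu^{-1/2}/\max(t,u)\le4t^{-1/2}$, Schur's test shows that the off-diagonal part of the correlation matrix has norm at most 1. Set $b_t=\epsilon\,\mathrm{sign}(V_t)$. The odd moments vanish by symmetry, and the Gaussian arcsine formula gives
$$\mathbb E\,b_tb_u=-\frac{\epsilon^2}{2\pi\max(t,u)}.$$

A mixture with positive weights depending only on $\epsilon$ cancels all the second moments. Under this mixture, steps $1,\dots,t$ are all corrupted with probability $\Omega(1/t)$, for every $t$.

Now use the uniform metric on $\{0,1\}^T\cup\{o_0\}$ and a uniformly random string $z$. Request $t$ allows the strings that agree with $z$ in the first $t$ bits. The optimal trajectory moves to $z$ immediately and pays 1. Corrupted predictions name $o_0$.

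If the first $t$ steps are corrupted, the algorithm's state before step $t$ is independent of $z_t$. So it must move with probability at least $1/2$. Its expected cost is $\Omega(\sum_{t\le T}1/t)=\Omega(\log T)$.

### 3.6 Lower Bound for Accuracy at Most One Half

By monotonicity, take $p=1/2$. We start from the recursive race between two paths used for layered graph traversal [10, 11]. That construction keeps many candidate states alive, and a predictor cannot name each of them half the time. We overcome this by adding a copy of each path for every possible timing. The predictor can then display a false path whose activity falls entirely within bursts of corruption.

**Gadgets.** Fix a depth $W$ and a small $\eta>0$. For each $w\le W$ we build a *gadget*. Its metric comes from a weighted graph with a source and a sink at distance 1. Every vertex lies on a shortest path between them, so the diameter is 1.

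A *sample* of the gadget lasts $\tau_w$ steps and consists of:

- requests, the last of which allows only the sink;
- a *reference* trajectory from the source that serves them at cost 1, and is therefore optimal;
- predictions, and a set of *flagged* steps outside which the predictions equal the reference.

We maintain three properties.

**(i)** From the source at time 0, or from any allowed state later, an online algorithm can finish at cost at most $Q_w=3^w$.

**(ii)** Every online algorithm that starts at the source and sees the requests and predictions has expected cost at least $C_w$.

**(iii)** The sample can be coupled with a set $F$ that differs from the flagged set with probability at most $\sigma_w$. Conditionally on the requests and the reference, $F$ is $k$-wise independent with marginals $1/2$.

Gadget 0 is a single edge with one request. A fair coin makes the prediction either the sink or the source, and the step is flagged in the second case. Thus $\tau_0=C_0=1$ and $\sigma_0=0$.

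**Graph and requests of gadget $w+1$.** Write $C=C_w$ and $Q=Q_w$, and put
$$m=\lceil C\rceil,\qquad b=16Q,\qquad n=n_w=3mb.$$
Let $\nu$ be a $k$-wise independent law on $\{L,R\}^{\tau_w}$ that is symmetric under exchanging $L$ and $R$. Let $\pi$ be the probability of the all-$L$ pattern. For $k=\infty$ we have $\pi=2^{-\tau_w}$. For finite $k$, Lemma 3.2.5 lets us take $\pi\ge(2k)^{-k}\tau_w^{-k^2}$. Put $N=\lceil1/(\eta^2\pi)\rceil$.

A *branch* is a chain of $n$ copies of gadget $w$. There is one branch for each side in $\{L,R\}$ and each schedule $\theta\in\{1,\dots,N\}^n$. All branches share their two ends, which are the new source and sink. Until we rescale by $1/n$, each copy has length 1. Each copy is embedded isometrically.

Time consists of $2n$ *slots*, and each slot has $N$ *periods* of $\tau_w$ steps. In each slot, at most one side *advances*. When a side advances for the $i$-th time, each of its branches $\theta$ plays a fresh independent sample of gadget $w$ on its $i$-th copy, during period $\theta_i$.

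A branch that is not playing allows only its *tip*, the end of its last completed copy (initially the source). The request is the union of the sets allowed by the live branches. The sides advance in three stages.

1. They alternate until each has advanced $mb$ times.
2. In each of $m$ rounds, a fair coin selects a side, which advances $b$ times.
3. The side that is ahead is deleted, with $R$ deleted in a tie. The surviving side advances until it reaches the sink.

This uses at most $5mb\le2n$ slots. The remaining slots are idle.

**Predictions of gadget $w+1$.** On each side, independently choose a uniformly random *named* branch. The reference follows the named branch of the surviving side, using the references of its samples.

While a named branch is playing, output the predictions of its sample. If it is the surviving named branch, keep the sample's flags. Otherwise flag the whole period.

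In every other period, draw a fresh pattern from $\nu$. At each step, predict the tip of the named branch on the side shown by the pattern. Flag the step if this is the non-surviving side.

The flags depend on future coins, but the predictions do not.

**Proof of (i).** Stay on one branch and use (i) within each copy. If the branch is deleted, move to the tip of a surviving branch and continue. After rescaling, the cost is at most $2Q+1\le3Q$.

**Proof of (ii).** By (i), property (ii) for gadget $w$ still holds if the algorithm may quit at any time by paying $Q$.

Suppose that the algorithm stands at the tip of a branch whose next copy has index $i$, where $Q<i\le n-Q$. Leaving the branch requires passing through the source or the sink, and so costs at least $Q$. The next sample on the branch is fresh. During its play, the algorithm sees only its requests, possibly its predictions, and independent data. So the expected cost until the play ends or the algorithm leaves is at least $C$.

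*Stage 1.* Apply this observation to each pair of slots. The expected cost is at least $C(mb-Q)$.

*Stage 2.* Changing branches now costs at least $2mb\ge Q+bC$. We claim that an algorithm at the tip of a branch with $i$ plays left in the round pays at least $iC$ in expectation during the rest of the round. Indeed, the price of leaving covers $Q$ for quitting the current play plus $(i-1)C$, so the claim follows by induction on $i$.

The coin of each round is independent of everything seen before it. It therefore selects the algorithm's side with probability $1/2$. The expected cost of the stage is at least $Cmb/2$.

*Stage 3.* Suppose that the surviving side was selected in $m/2-\Lambda$ rounds. Then $\mathbb E\Lambda^2=m/4$ and $\mathbb E\Lambda^4\le3m^2/16$. Hölder's inequality gives
$$\mathbb E\Lambda\ge(\mathbb E\Lambda^2)^{3/2}(\mathbb E\Lambda^4)^{-1/2}\ge\sqrt m/4.$$
The stage has $b(3m/2+\Lambda)$ slots, and all but the last $Q$ cost at least $C$ in expectation. This includes the first slot when the algorithm starts on the deleted side, since it must then leave.

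Adding the stages, the expected cost is at least
$$C\big(3mb+b\sqrt m/4-2Q\big)\ge C\big(n+b\sqrt m/8\big).$$
After rescaling, we may set $C_{w+1}=C\big(1+\frac1{24\sqrt m}\big)$. Since $m\le2C$, this is at least $C+\sqrt C/34$. By induction,
$$C_w\ge(1+w/70)^2.\tag3$$

**Proof of (iii).** Condition on the coins of Stage 2, on the surviving named branch, and on the requests and references of all samples of gadget $w$. This fixes the new requests and reference. The schedule of the other named branch still has independent uniform coordinates. Hence the flags in different slots are independent.

In periods where the surviving named branch plays, take $F$ from the coupling for its sample. In the other periods of those slots, and in idle slots, let $F$ equal the flagged set.

Now consider a slot in which the non-surviving side advances. Identifying patterns with their flags, the slot consists of $N$ independent draws from $\nu$, one of which is chosen uniformly and replaced by the fully flagged pattern.

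The likelihood ratio of this law with respect to $\nu^N$ is the number of fully flagged periods divided by $N\pi$. Under $\nu^N$, this ratio has mean 1 and variance at most $1/(N\pi)\le\eta^2$. So the two laws are within total variation distance $\eta$. Choose $F$ on this slot with law $\nu^N$, using an optimal coupling.

The resulting $F$ consists of independent pieces, each $k$-wise independent with marginals $1/2$. It therefore has the same property, which is preserved when we condition only on the requests and the reference. Each side advances at most $n$ times, so we may take
$$\sigma_{w+1}=n_w(\sigma_w+\eta).$$

**Conclusion.** The numbers $n_w=2^{O(w+1)}$ do not depend on $\eta$. We can therefore choose $\eta$ with $1/\eta=2^{O(W^2)}$ so that $\sigma_W\le1/(4Q_W)$.

Define a predictor with corrupted set $F$ as follows. If $F$ equals the flagged set, use the gadget's predictions. Otherwise predict the reference at every step. By (iii), for every realization of the requests and reference, this is a predictor in the sense of Section 1.2.

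Suppose that an algorithm has ratio $\rho$. Imitate it until its total cost would exceed $Q_W$, and then finish using (i). The new algorithm pays at most twice as much as the old one, and never more than $2Q_W$. By (ii) and (iii),
$$C_W\le2\rho+2Q_W\sigma_W.$$
By (3), $\rho\ge C_W/4=\Omega(W^2)$.

Finally, $\tau_{w+1}=2n_wN\tau_w\le2^{O(W^2)}\tau_w/\pi$.

- For $k=\infty$, we have $1/\pi=2^{\tau_w}$, so $\log^*\tau_W=O(W)$.
- For fixed finite $k$, we have $\log\tau_{w+1}\le(k^2+1)\log\tau_w+O(W^2)$, so $\log\log\tau_W=O(W)$.

Taking the largest $W$ with $\tau_W\le T$ gives the lower bounds in part 3. Together with Sections 3.3–3.5, this proves the theorem. ∎

## 4 Acknowledgments and References

### Acknowledgments

The questions about accuracy and independence come from [1]. The switching rule is modeled on the randomized combination of [7], and Case 2 of Section 3.5 is a short form of that paper's exponential lower bound.

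The three-stage race and its square-root gain are due to Ramesh [10] and Bubeck, Coester and Rabani [11]. We add the schedules, the predictor and the coupling.

Correcting rarer and longer faults at successive scales is an idea familiar from Gács [12]. Bounding overloaded intervals by fourth moments follows the analysis of linear probing [13]. Lemma 3.2.5 is the standard polynomial construction of limited independence.

### References

[1] J. Huang. Report: Ski Rental Problem with Machine Learning Predictors. 2020.

[2] K. Anand, R. Ge, D. Panigrahi. Customizing ML Predictions for Online Algorithms. ICML 2020. arXiv:2205.08715.

[3] A. Gupta, D. Panigrahi, B. Subercaseaux, K. Sun. Augmenting Online Algorithms with ε-Accurate Predictions. NeurIPS 2022.

[4] Y. Emek, Y. Gil, M. Pacut, S. Schmid. Online Algorithms with Randomly Infused Advice. arXiv:2302.05366.

[5] J. Dallot, Y. Emek, Y. Gil, M. Pacut, S. Schmid. Online Algorithms with Unreliable Guidance. arXiv:2602.20706.

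[6] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online Metric Algorithms with Untrusted Predictions. ICML 2020. arXiv:2003.02144.

[7] N. Christianson, J. Shen, A. Wierman. Optimal Robustness-Consistency Tradeoffs for Learning-Augmented Metrical Task Systems. AISTATS 2023.

[8] S. Bubeck, C. Coester, Y. Rabani. Shortest Paths without a Map, but with an Entropic Regularizer. FOCS 2022. arXiv:2202.04551.

[9] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing Predictions for Online Metric Algorithms. ICML 2023. arXiv:2304.01781.

[10] H. Ramesh. On Traversing Layered Graphs On-line. SODA 1993.

[11] S. Bubeck, C. Coester, Y. Rabani. The Randomized k-Server Conjecture Is False! STOC 2023. arXiv:2211.05753.

[12] P. Gács. Reliable Computation with Cellular Automata. Journal of Computer and System Sciences, 1986.

[13] A. Pagh, R. Pagh, M. Ružić. Linear Probing with Constant Independence. STOC 2007.
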